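# Optimal Approximation of $(m_B,m_P)$-Monotone BP Maximization with and without the Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the maximization of the sum of a non-negative suBmodular and a non-negative suPermodular (BP) function with given monotonicity ratios and optional positive curvature bounds. The algorithm can query either both terms or only their sum. In each oracle model, we characterize the optimal ratio as the infimum $\rho$ of a first-order gap. Polynomially many queries attain $\rho-\varepsilon$ in expectation, while $\rho+\varepsilon$ requires exponentially many. This holds without constraints, under a cardinality constraint if the supermodular curvature is below 1, and under fairness constraints with a fixed number of groups if in addition $m_B>0$. The algorithm is offline. For rational parameters, its running time is polynomial in the first setting and quasi-polynomial in the second. We then consider the unconstrained problem with no monotonicity or curvature assumption. Here $n+3$ queries to the sum give a $1/5$-approximation, and subexponentially many cannot beat $47/147<0.32$. Separate oracles give $1/3$, so knowing the decomposition strictly improves the optimal ratio.

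**Key words:** BP maximization; monotonicity ratio; value oracle; symmetry gap; approximation algorithm

## 1 Introduction

Many selection problems involve both substitutes and complements. A set function $B$ on a ground set $N$ of size $n$ is submodular if $B(S)+B(T)\ge B(S\cup T)+B(S\cap T)$ for all $S,T\subseteq N$. A function $P$ is supermodular if $-P$ is submodular. BP maximization, introduced by Bai and Bilmes [1], is the problem

$$\max_{S\in I}\ H(S),\qquad H=B+P, \tag{1}$$

where both terms are non-negative and $I$ is the family of feasible sets.

Yang et al. [2] extended Problem (1) to terms with monotonicity ratios $m_B$ and $m_P$. Let $O$ be an optimal set and $\kappa$ the supermodular curvature. They give guarantees of about $\frac{1-\kappa}{2-\kappa}(m_BB(O)+m_PP(O))$, by a streaming algorithm for a cardinality constraint and by an offline algorithm for fairness constraints.

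Their work leads to three questions. First, what is the best possible ratio for given parameters? Second, a curvature bound forces $P$ to be monotone, so what can be achieved when $P$ really is non-monotone? Third, the algorithms of Ref. [2] evaluate $B$ and $P$ separately in their selection rules, while the greedy algorithm of Ref. [1] evaluates only $H$. Does access to the decomposition matter?

We address these questions in the offline value oracle model. Our results are as follows.

- For each oracle model, we characterize a threshold $\rho$ such that $\rho-\varepsilon$ takes polynomially many queries and $\rho+\varepsilon$ takes exponentially many. This covers the unconstrained problem, a cardinality constraint with $\kappa<1$, and fairness constraints with a fixed number of groups, $\kappa<1$, and $m_B>0$ (Theorem 1).
- For rational parameters, the optimal algorithm runs in polynomial time without constraints, and in time $n^{\mathcal O(\log(2n/k))}$ under a cardinality bound $k$ with $\kappa<1$ (Theorem 2).
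- For the unconstrained problem with no monotonicity or curvature assumption, $n+3$ queries to $H$ give a $1/5$-approximation (Theorem 3).
- For the same problem, the threshold is at most $47/147$ with an oracle for $H$ and at least $1/3$ with separate oracles (Theorem 4). If $B$ is monotone and $P$ is $m_P$-monotone, both thresholds equal $1/(2-m_P)$ (Theorem 5).

The threshold is an infimum over pairs of polynomials. We do not obtain a closed form for it in general.

**Paper organization.** Section 2 discusses earlier work, and Section 3 fixes the model. Section 4 proves the threshold theorem and the time bounds. Section 5 gives the explicit results without curvature. Section 6 concludes.

## 2 Related Work

For monotone terms with curvatures $\kappa_B$ and $\kappa$, the greedy algorithm attains $(1-e^{-(1-\kappa)\kappa_B})/\kappa_B$ under a cardinality constraint, and polynomially many queries cannot beat $1-\kappa$ [1]. Distorted greedy methods give further bounds [3]. Online BP maximization has been studied with feedback on the sum and on the separate terms [4]. Sums of submodular and linear functions are treated in Refs. [5, 6]. The fairness constraints that we use are those of Ref. [7], and optimal streaming ratios for submodular objectives appear in Ref. [8].

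Our lower bounds build on the symmetry gap of Vondrák [9], which Mualem and Feldman [10] extended to the monotonicity ratio. Matching an algorithm to a hardness construction without computing the ratio goes back to Raghavendra [11]. Ene et al. [12] related symmetry gaps to linear programming gaps.

The closest work is the preprint [13]. It identifies the optimal ratio for non-negative DR-submodular maximization under down-closed convex constraints, and it also treats matroids. It combines a linear program, projected ascent along weighted gradients, and a symmetry-gap bound built from the dual solution. Section 4 uses the same scheme, for which we claim no novelty.

The main new difficulty is the sum oracle. Each of $B$ and $P$ may reveal the optimum through its gradient while the two signals cancel in $H$. Smoothing each term as in Ref. [9] then destroys submodularity. Lemma 2 resolves this by moving second derivatives between the terms, and Theorem 4 shows that such cancellation changes the threshold. We also need certificates of polynomial weight for constraints that are not down-closed, and a rounding that preserves the supermodular term.

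## 3 Preliminary

For a set function $G$ and $i\notin S$, let $G(i|S)=G(S\cup\{i\})-G(S)$. For $x\in[0,1]^N$, the random set $R(x)$ contains each $i$ independently with probability $x_i$, and $G(x)=\mathbf E\,G(R(x))$ is the multilinear extension. For a vector $g$, we write $g(A)=\sum_{i\in A}g_i$.

**Definition 1** [10] A non-negative function $G$ is $m_G$-monotone if $G(T)\ge m_GG(S)$ whenever $S\subseteq T$.

**Definition 2** A function $G$ has curvature at most $\kappa_G\in(0,1]$ if

$$G(i|S)\ge(1-\kappa_G)\,G(i|T)\quad\text{for all } i \text{ and all } S,T\subseteq N\setminus\{i\}.$$

We write $\kappa_G=\infty$ when no such bound is imposed.

For submodular and supermodular functions, this is the usual total curvature [1]. Taking $S=T$ shows that a curvature bound implies monotonicity.

**$(m_B,m_P)$-monotone BP maximization problem.** Fix $m_B,m_P\in[0,1]$ and $\kappa_B,\kappa_P\in(0,1]\cup\{\infty\}$, and write $\kappa=\kappa_P$. The algorithm knows these constants. Let $\mathcal C$ be the class of pairs of a non-negative submodular $B$ and a non-negative supermodular $P$ that obey them. On a fixed ground set, $\mathcal C$ is a polyhedral cone. The class is closed under fixing elements inside or outside the solution.

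In the *sum model*, the only *observed* function is $H$. In the *separate model*, the observed functions are $B$ and $P$. A query evaluates an observed function on any subset of $N$.

A constraint consists of a partition of $N$ into groups $N_j$ of sizes $n_j$, and integers $0\le\ell_j\le u_j\le n_j$ and $k\le n$. Its polytope is

$$K=\{x\in[0,1]^N:\ x(N)\le k,\ \ \ell_j\le x(N_j)\le u_j\text{ for all }j\}.$$

A set $S$ is feasible if $\mathbf 1_S\in K$. We assume that a feasible set exists and denote the optimal value by OPT. We consider three settings.

- **(U)** There is no constraint: one group, $\ell_1=0$, and $u_1=k=n$. The parameters are arbitrary.
- **(C)** There is a cardinality constraint: one group, $\ell_1=0$, and $u_1=k$. We assume $\kappa<1$.
- **(F)** There are fairness constraints with at most $q$ groups, where $q$ is fixed. We assume $\kappa<1$ and $m_B>0$.

Some such assumptions are needed. No constant ratio is possible in (C) with $\kappa=1$ [1], or in (F) with two groups and a general non-monotone $B$ [9].

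We use three standard facts.

**Proposition 1** [14] If $B$ is submodular and a random set $S$ has marginal probabilities $x$, then $\mathbf E\,B(S)\ge\int_0^1B(\{i:x_i\ge\lambda\})\,d\lambda$.

**Proposition 2** Fix an order of $N$, and let $g^G_i$ be the marginal value under $G$ of $i$ with respect to its predecessors. For every $A\subseteq N$,

$$g^B(A)\le B(A)-B(\varnothing),\qquad P(A)-P(\varnothing)\le g^P(A)\le P(N)-P(N\setminus A).$$

These inequalities follow by moving $A$ to the front or the back of the order.

**Proposition 3** Let $K'\subseteq[0,1]^n$ be closed and convex, let $p_1\in K'$, and let $g_1,\dots,g_T$ be any vectors. Let $p_{r+1}$ be the Euclidean projection of $p_r+\eta_rg_r$ onto $K'$, where $\eta_r=(n/\sum_{s\le r}\|g_s\|^2)^{1/2}$. No step is made while this sum is zero. For every $p^*\in K'$,

$$\sum_{r\le T}\langle g_r,p^*-p_r\rangle\le\frac32\Big(n\sum_{r\le T}\|g_r\|^2\Big)^{1/2}.$$

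This is the regret bound $n/(2\eta_T)+\frac12\sum_r\eta_r\|g_r\|^2$ of online gradient ascent [15], evaluated at these step sizes.

## 4 Threshold of $(m_B,m_P)$-Monotone BP Maximization

In a hard instance, each element of a small ground set is replaced by a large block, part of which belongs to a hidden optimum. The variables $x_i$ and $y_i$ below are the selected fractions of the optimal and the non-optimal part of block $i$.

**Definition 3** A pair $(\mathcal B,\mathcal P)$ of smooth functions of $(x,y)\in[0,1]^N\times[0,1]^N$ is *admissible* if it satisfies two conditions.

- **(A1)** All second partial derivatives of $\mathcal B$ are non-positive, and all those of $\mathcal P$ are non-negative.
- **(A2)** Each $\mathcal G\in\{\mathcal B,\mathcal P\}$ is non-negative, and $\mathcal G(X')\ge m_G\,\mathcal G(X)$ whenever $X\le X'$. If $\kappa_G\le1$, then also $\partial_\xi\mathcal G(X)\ge(1-\kappa_G)\,\partial_\xi\mathcal G(X')$ for every variable $\xi$ and all points $X,X'$.

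We write $\mathcal H=\mathcal B+\mathcal P$ and $h(t)=\mathcal H(t,t)$. Given $p\in(0,1)^N$, we also use the coordinates

$$t_i=p_ix_i+(1-p_i)y_i,\qquad z_i=x_i-y_i.$$

In these coordinates, $\partial_{z_i}=(1-p_i)\partial_{x_i}-p_i\partial_{y_i}$. The *diagonal* is the set where $z=0$, that is, $x=y=t$.

**Definition 4** A *gadget* consists of a polytope $K$ from the given setting, a rational point $p\in K\cap(0,1)^N$, and an admissible pair of polynomials with $\mathcal H(\mathbf 1,\mathbf 0)>0$, such that

$$\partial_{z_i}\mathcal G=0\ \text{ on the diagonal, for every } i \text{ and every observed }\mathcal G. \tag{2}$$

Its *first-order gap* is $\max_{t\in K}h(t)/\mathcal H(\mathbf 1,\mathbf 0)$. Let $\rho$ be the infimum of this gap over all gadgets.

The number $\rho$ depends only on the parameters, the setting, and the oracle model. Constant functions show that $\rho\le1$.

**Theorem 1** Fix the parameters, an oracle model, one of the settings (U), (C), and (F), and $\varepsilon>0$.

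(a) A randomized algorithm makes polynomially many queries and returns a feasible $S$ with $\mathbf E\,H(S)\ge(\rho-\varepsilon)\mathrm{OPT}$. In (U), it makes $\mathcal O(n^7/\varepsilon^6)$ queries.

(b) There is $c>0$ such that, for infinitely many $n$, every randomized algorithm with at most $e^{cn}$ queries has an instance of size $n$ on which $\mathbf E\,H(S)<(\rho+\varepsilon)\mathrm{OPT}$.

### 4.1 From gadgets to lower bounds

We first show how to repair small violations of admissibility. Given $p\in(0,1)^N$, define

$$\omega=\frac1n\min_i\min\{p_i,1-p_i\},\qquad \Lambda=\frac4{\min\{1,\kappa_B,\kappa_P\}},\qquad s=\frac1n\sum_it_i,$$

$$\mathcal B_0=1+\Lambda s-\frac{s^2}2,\qquad \mathcal P_0=1+\Lambda s+\frac{s^2}2.$$

The last two functions depend only on $t$, and their sum is at most $2+2\Lambda$.

**Lemma 1** Let $(\mathcal B,\mathcal P)$ be admissible. Let $C_B,C_P$ be smooth functions whose values and first partial derivatives are at most $\eta$ in absolute value. Assume that the second partial derivatives of $\mathcal B-C_B$ are at most $\eta$, and those of $\mathcal P-C_P$ are at least $-\eta$. For $\lambda=\eta/\omega^2$, the pair

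$$(\mathcal B-C_B+\lambda\mathcal B_0,\ \ \mathcal P-C_P+\lambda\mathcal P_0)$$

is admissible and is pointwise at least $(\mathcal B,\mathcal P)$.

**Proof** For each variable $\xi$, let $\omega_\xi=\partial_\xi s\in[\omega,1]$. The second partial derivatives of $\lambda\mathcal B_0$ are at most $-\lambda\omega^2=-\eta$, and those of $\lambda\mathcal P_0$ are at least $\eta$. This gives (A1).

Let $F$ be $\lambda\mathcal B_0-C_B$ or $\lambda\mathcal P_0-C_P$. Then $F\ge\lambda-\eta\ge0$. Since $\eta\le\lambda\omega_\xi$,

$$\lambda\omega_\xi(\Lambda-2)\le\partial_\xi F\le\lambda\omega_\xi(\Lambda+2).$$

Thus $F$ is monotone. It also obeys the curvature bound, because $\Lambda-2\ge(1-\kappa_G)(\Lambda+2)$ when $\kappa_G\le1$. Hence $F$ satisfies (A2), and (A2) is preserved under addition. ■

The next lemma turns the first-order condition (2) into exact indistinguishability near the diagonal.

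**Lemma 2** For every gadget and every $\varepsilon'>0$, there are $r_0>0$ and an admissible pair with sum $\tilde{\mathcal H}\ge\mathcal H$ such that, on the region $\|z\|\le r_0$, every observed function depends only on $t$ and $\tilde{\mathcal H}\le h(t)+\varepsilon'$.

**Proof** Fix $\eta>0$. Call a smooth function *flat* if it and its gradient vanish on the diagonal. By Eq. (2), $D=\mathcal H-h(t)$ is flat.

*Step 1: Splitting.* We write $D=D_B+D_P$ with both terms flat, so that on the diagonal

$$\partial_\xi\partial_\zeta(\mathcal B-D_B)\le\eta,\qquad \partial_\xi\partial_\zeta(\mathcal P-D_P)\ge0 \tag{3}$$

for all variables $\xi,\zeta$ among the $x_i$ and $y_i$.

In the separate model, take $D_B=\mathcal B-\mathcal B(t,t)$ and $D_P=\mathcal P-\mathcal P(t,t)$. They are flat by Eq. (2). Formula (3) follows from (A1), since $t$ is linear in $(x,y)$ with non-negative coefficients.

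In the sum model, these two functions need not be flat. Let $h_{ij}$ denote the second partial derivatives of $h$, and let $Q_{ij}(t)$ be the value of $\partial_{z_i}\partial_{z_j}D$ at the diagonal point $(t,t)$. Choose a smooth $\psi:\mathbf R\to[0,1]$ that equals 1 on $(-\infty,0]$ and 0 on $[\eta,\infty)$. Set

$$\sigma_{ij}(t)=\psi(h_{ij}(t)),\qquad D_B=\frac12\sum_{i,j}\sigma_{ij}(t)\,Q_{ij}(t)\,z_iz_j,\qquad D_P=D-D_B.$$

Both functions are flat. On the diagonal, the Hessian of a flat function in the coordinates $(t,z)$ vanishes outside its $zz$ block. Hence, for $\xi\in\{x_i,y_i\}$ and $\zeta\in\{x_j,y_j\}$, we have on the diagonal

$$\partial_\xi\partial_\zeta D_B=\sigma_{ij}\,\partial_\xi\partial_\zeta D,\qquad \partial_\xi\partial_\zeta D=\mathcal B_{\xi\zeta}+\mathcal P_{\xi\zeta}-\gamma h_{ij},$$

where $\gamma=(\partial_\xi t_i)(\partial_\zeta t_j)\in(0,1)$. By (A1) and the choice of $\psi$,

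$$\begin{aligned}
\partial_\xi\partial_\zeta(\mathcal B-D_B)&=(1-\sigma_{ij})\mathcal B_{\xi\zeta}-\sigma_{ij}\mathcal P_{\xi\zeta}+\sigma_{ij}\gamma h_{ij}\le\sigma_{ij}\gamma h_{ij}\le\eta,\\
\partial_\xi\partial_\zeta(\mathcal P-D_P)&=\sigma_{ij}\mathcal P_{\xi\zeta}-(1-\sigma_{ij})\mathcal B_{\xi\zeta}+(1-\sigma_{ij})\gamma h_{ij}\ge(1-\sigma_{ij})\gamma h_{ij}\ge0.
\end{aligned}$$

*Step 2: Cutting off.* As in Ref. [9], we use a slowly varying cutoff. Fix a smooth $\phi:\mathbf R\to[0,1]$ that equals 0 on $(-\infty,1]$ and 1 on $[2,\infty)$. For $\tau\in(0,1)$, let $\chi=\phi(\tau\ln(1/\|z\|))$, with $\chi=1$ at $z=0$. Then $\chi=1$ for $\|z\|\le r_0:=e^{-2/\tau}$, and $\chi=0$ for $\|z\|\ge e^{-1/\tau}$.

For $G\in\{B,P\}$, with constants independent of $\tau$,

$$\|\nabla\chi\|=\mathcal O(\tau/\|z\|),\quad \|\nabla^2\chi\|=\mathcal O(\tau/\|z\|^2),\quad |D_G|=\mathcal O(\|z\|^2),\quad \|\nabla D_G\|=\mathcal O(\|z\|).$$

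Therefore $\chi D_G$ and its gradient tend to zero uniformly as $\tau\to0$. Moreover,

$$\nabla^2(\mathcal B-\chi D_B)=(1-\chi)\nabla^2\mathcal B+\chi\nabla^2(\mathcal B-D_B)+\mathcal O(\tau).$$

The support of $\chi$ shrinks to the diagonal. By Formula (3) and uniform continuity, all entries of this matrix are at most $2\eta$ for small $\tau$. In the same way, the entries of $\nabla^2(\mathcal P-\chi D_P)$ are at least $-2\eta$.

Apply Lemma 1 with $C_G=\chi D_G$ and with $2\eta$ in place of $\eta$. On $\|z\|\le r_0$, the new sum is $h(t)+2\eta\omega^{-2}(\mathcal B_0+\mathcal P_0)$. In the separate model, each new term also depends only on $t$ there. A sufficiently small $\eta$ proves the lemma. ■

**Proof of Theorem 1(b)** Take a gadget with gap less than $\rho+\varepsilon/2$, and apply Lemma 2 with $\varepsilon'=\varepsilon\mathcal H(\mathbf 1,\mathbf 0)/4$. Let $L$ be a large integer such that every $p_iL$ is an integer. Replace each element $i$ by a block $V_i$ of $L$ elements in the same group, and multiply all bounds of the constraint by $L$.

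Choose $O_i\subseteq V_i$ uniformly among the subsets of size $p_iL$. For a set $S$, let

$$x_i(S)=\frac{|S\cap O_i|}{p_iL},\qquad y_i(S)=\frac{|S\cap(V_i\setminus O_i)|}{(1-p_i)L}.$$

Define $B(S)$ and $P(S)$ by evaluating the pair from Lemma 2 at this point. Their first and second differences are integrals of first and second partial derivatives, so admissibility gives $(B,P)\in\mathcal C$.

We have $t_i(S)=|S\cap V_i|/L$, and $S$ is feasible exactly when $t(S)\in K$. In particular, $\bigcup_iO_i$ is feasible, so $\mathrm{OPT}\ge\mathcal H(\mathbf 1,\mathbf 0)$.

For a fixed $S$, we have $z_i=(x_i-t_i)/(1-p_i)$, and $x_i$ is the mean of $p_iL$ samples drawn without replacement from a 0/1 population with mean $t_i$. Hoeffding's inequality [16] gives $\Pr[|x_i-t_i|>\delta]\le2e^{-2\delta^2p_iL}$. Thus $\Pr[\|z(S)\|>r_0]\le e^{-c'L}$ for some $c'>0$ and all large $L$.

Fix the random bits of an algorithm with at most $e^{c'L/2}$ queries. Run it for at most that many queries against the oracle that answers $S$ with the value at the diagonal point $(t(S),t(S))$. Its queries and output do not depend on the sets $O_i$. With probability $1-o(1)$, all of them satisfy $\|z\|\le r_0$. The run on the true instance is then identical, and its output has value at most $\max_Kh+\varepsilon'$.

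All values are bounded independently of $L$. The expected value, over the random bits and the sets $O_i$, is therefore at most $(\rho+3\varepsilon/4+o(1))\mathcal H(\mathbf 1,\mathbf 0)$. Some choice of the $O_i$ gives the required instance. ■

### 4.2 Certificate-based algorithm

We now turn the absence of better gadgets into an algorithm.

**Definition 5** An *$\alpha$-certificate* at $p\in K$ consists of a finitely supported distribution $\nu$ on $K$ and real numbers $w_{i,G,S}$, indexed by $i\in N$, an observed function $G$, and $S\subseteq N\setminus\{i\}$. Writing $v_i=\sum_{G,S}w_{i,G,S}\,G(i|S)$, we require that

$$\alpha H(A)\le\mathbf E_{x\sim\nu}H(x)+\langle v,\mathbf 1_A-p\rangle \tag{4}$$

for all $(B,P)\in\mathcal C$ and all $A\subseteq N$. The *weight* of the certificate is $\|w\|_1$.

Neither $\nu$ nor $w$ depends on the objective, so finding a certificate takes no queries.

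**Lemma 3** Every $p\in K\cap(0,1)^N$ has a $\rho$-certificate of weight at most $W=8n(1+\Lambda)/\omega^2$.

**Proof** The distribution $\nu$ matters only through the law of $R(x)$ for $x\sim\nu$. These laws form a compact convex set of finite dimension. Rational points are dense in $K$, so by compactness we may assume that $p$ is rational.

It suffices to obtain Formula (4) for a finite set of generators of $\mathcal C$. Let $\mu$ be any distribution over triples $(B,P,A)$, where $(B,P)$ is a generator, and put

$$\Delta=\max_{i,G,S}\big|\mathbf E_\mu[(\mathbf 1_A(i)-p_i)\,G(i|S)]\big|.$$

The maximum of $\mathbf E_\mu\langle v,\mathbf 1_A-p\rangle$ over $\|w\|_1\le W$ is $W\Delta$. By the minimax theorem, it is enough to prove

$$\rho\,\mathbf E_\mu H(A)\le\max_{t\in K}\mathbf E_\mu H(t)+W\Delta. \tag{5}$$

Let $X^A$ have coordinate $x_i$ for $i\in A$ and $y_i$ for $i\notin A$. Define

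$$\mathcal B(x,y)=\mathbf E_\mu B(X^A),\qquad \mathcal P(x,y)=\mathbf E_\mu P(X^A).$$

This pair is admissible. Indeed, derivatives of a multilinear extension are averages of differences of the set function, and $m_G$-monotonicity follows by coupling the random sets monotonically. Also, $\mathcal H(\mathbf 1,\mathbf 0)=\mathbf E_\mu H(A)$ and $h(t)=\mathbf E_\mu H(t)$.

For an observed $G$, the value of $\partial_{z_i}\mathcal G$ on the diagonal is

$$d^G_i(t)=\mathbf E_\mu[(\mathbf 1_A(i)-p_i)\,\partial_iG(t)].$$

This function is multilinear, does not depend on $t_i$, and is at most $\Delta$ in absolute value. Hence

$$E_G(x,y)=\sum_i(x_i-y_i)\,d_i^G(y)$$

is multilinear and bounded by $n\Delta$. Its partial derivatives of order at most two are therefore bounded by $4n\Delta$. On the diagonal, $E_G=0$ and $\partial_{z_i}E_G=d^G_i$.

Apply Lemma 1 with $\eta=4n\Delta$. Take $(C_B,C_P)=(E_H,0)$ in the sum model and $(C_B,C_P)=(E_B,E_P)$ in the separate model. The result is an admissible pair of polynomials that satisfies Eq. (2). Its sum is at least $\mathbf E_\mu H(A)$ at $(\mathbf 1,\mathbf 0)$, and at most $\mathbf E_\mu H(t)+W\Delta$ at $(t,t)$.

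If $\mathbf E_\mu H(A)>0$, this pair is a gadget, and Formula (5) follows from the definition of $\rho$. Otherwise Formula (5) is trivial. ■

To keep the weights polynomial, we stay away from the boundary of the cube. Assume that $u_j\ge1$ and $\ell_j\le n_j-1$ for all $j$, and that $\sum_ju_j\le k$. Section 4.3 reduces to this case. Let $p^\circ$ equal $(\ell_j+u_j)/(2n_j)$ on $N_j$. For $\theta\in(0,1/2]$, put

$$K_\theta=(1-\theta)K+\theta p^\circ\subseteq K.$$

On $K_\theta$ we have $\omega\ge\theta/(2n^2)$, so $W=\mathcal O(n^5/\theta^2)$. In (U) we have $\omega\ge\theta/(2n)$, so $W=\mathcal O(n^3/\theta^2)$.

**Algorithm 1 Certificate-based ascent**

**Input:** Oracles, polytope $K$, parameter $\theta$, and number of rounds $T$

1. Set $p_1\leftarrow p^\circ$.
2. For $r=1,\dots,T$:
   - Take a certificate $(\nu_r,w)$ at $p_r$.
   - Draw $(i,G,S)$ with probability $|w_{i,G,S}|/\|w\|_1$.
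   - Set $g_r\leftarrow\|w\|_1\,\mathrm{sign}(w_{i,G,S})\,G(i|S)\,\mathbf 1_{\{i\}}$, or $g_r\leftarrow0$ if $w=0$.
   - Compute $p_{r+1}\in K_\theta$ as in Proposition 3.
3. Choose $r\in\{1,\dots,T\}$ uniformly and **return** $x\sim\nu_r$.

**Lemma 4** Let $M=\max_{S\subseteq N}H(S)$. With $\alpha$-certificates of weight at most $W$, Algorithm 1 makes at most $2T$ queries and returns $x\in K$ with

$$\mathbf E\,H(x)\ge\alpha(1-\theta)\mathrm{OPT}-\tfrac32WM\sqrt{n/T}.$$

**Proof** Let $A$ be an optimal set $O$ with probability $1-\theta$, and $R(p^\circ)$ otherwise. Its vector of marginal probabilities $p^*$ lies in $K_\theta$. Averaging Formula (4) over $A$ gives

$$\alpha(1-\theta)\mathrm{OPT}\le\mathbf E_{x\sim\nu_r}H(x)+\langle v_r,p^*-p_r\rangle,$$

where $v_r$ is the vector of the certificate at $p_r$. Given the earlier rounds, $g_r$ has mean $v_r$, and $\|g_r\|\le WM$ always. Average over $r$ and apply Proposition 3. ■

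### 4.3 Full certificate-based algorithm

Pipage rounding can lose supermodular value, so we round independently and then repair the group sizes. Call a constraint *$k_0$-wide* if $\sum_ju_j\le k$ and $\min\{u_j,n_j-\ell_j\}\ge k_0$ for all $j$.

**Lemma 5** In (C) and (F), for every $\varepsilon'>0$ there is a constant $k_0\ge1$ with the following property. For a $k_0$-wide constraint, $M=\mathcal O(n)\,\mathrm{OPT}$, and every $x\in K$ can be rounded without queries to a feasible $S$ with $\mathbf E\,H(S)\ge H(x)-\varepsilon'\mathrm{OPT}$.

**Proof** For $R\subseteq N$, let

$$\delta=\delta(R)=\max_j\max\Big\{0,\ \frac{|R\cap N_j|-u_j}{u_j},\ \frac{\ell_j-|R\cap N_j|}{n_j-\ell_j}\Big\}.$$

Partition $R$ into $\lceil1+\delta\rceil$ sets $R_a$ that obey the upper bounds. Each is contained in a feasible set, and in (C) it is itself feasible. Subadditivity gives $B(R)\le\sum_aB(R_a)$. Curvature and supermodularity give

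$$P(R)\le P(\varnothing)+\sum_{i\in R}\frac{P(i|\varnothing)}{1-\kappa}\le\sum_a\frac{P(R_a)}{1-\kappa}.$$

Since $P$ is monotone, we obtain

$$H(R)\le\Gamma(2+\delta)\mathrm{OPT}, \tag{6}$$

where $\Gamma=1+\frac1{1-\kappa}$ in (C) and $\Gamma=\frac1{m_B}+\frac1{1-\kappa}$ in (F). As $\delta\le n$, this bounds $M$.

Now draw $R=R(x)$. In each overfull group, delete uniformly random elements until the upper bound is met. In each underfull group, add uniformly random elements until the lower bound is met. The resulting set $S$ is feasible. Given $R$, each element changes status with probability at most $\delta$.

Proposition 1 gives $\mathbf E[B(S)\mid R]\ge(1-2\delta)B(R)$. Monotonicity, curvature, and supermodularity give

$$\mathbf E[P(S)\mid R]\ge P(R)-\delta\sum_{i\in R}\frac{P(i|\varnothing)}{1-\kappa}\ge\Big(1-\frac\delta{1-\kappa}\Big)P(R).$$

By Formula (6), the expected loss is at most $\frac{2\Gamma}{1-\kappa}\mathbf E[\delta(2+\delta)]\,\mathrm{OPT}$.

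The count $|R\cap N_j|$ has mean in $[\ell_j,u_j]$ and variance at most $\min\{u_j,n_j-\ell_j\}$. Hence $\mathbf E\,\delta^2\le2q/k_0$, where $q=1$ in (C). A large $k_0$ completes the proof. ■

**Proof of Theorem 1(a)** We may assume that $\varepsilon<1$ is rational. Use the certificates of Lemma 3 and set $\theta=\varepsilon'=\varepsilon/4$.

In (U), we have $M=\mathrm{OPT}$. Run Algorithm 1 with $T=\lceil36nW^2/\varepsilon^2\rceil=\mathcal O(n^7/\varepsilon^6)$ and return $R(x)$.

For a $k_0$-wide constraint in (C) or (F), a polynomial $T$ makes the last term in Lemma 4 at most $\varepsilon\mathrm{OPT}/4$. Lemma 5 then gives the claim. It remains to reduce to this case.

In (C), the constraint is $k_0$-wide unless $k<k_0$, in which case we enumerate all feasible sets.

In (F), enumerate all feasible vectors of group counts $(k_j)$ and set $\ell_j=u_j=k_j$. For each group with $\min\{k_j,n_j-k_j\}<k_0$, also enumerate its selected elements and fix them. This creates $n^{\mathcal O(qk_0)}$ branches. Each branch is either fully fixed or a $k_0$-wide instance of (F) with objective in $\mathcal C$. One branch has optimal value OPT. Solve every branch and return the best set found. ■

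### 4.4 Computing the certificates

**Theorem 2** Fix rational parameters, an oracle model, and $\varepsilon>0$, and assume unit-cost arithmetic on oracle values. The ratio $\rho-\varepsilon$ is attained in polynomial time in (U), and in time $n^{\mathcal O(\log(2n/k))}$ in (C).

**Proof** Keep $\theta=\varepsilon'=\varepsilon/4$, and assume $k\ge k_0$ in (C). For $p\in K_\theta$, round each coordinate down to a power of $1-\theta$. The resulting point $p'$ lies in $K$, and $\omega$ falls by a factor of at most 2. Since $p_i\ge\theta k/(2n)$, the point $p'$ has $d=\mathcal O(\log(2n/k))$ distinct coordinates. We call the corresponding classes of elements *levels*.

Consider the linear program that maximizes $\alpha\le1$ over a distribution $\nu'$ on feasible sets and coefficients $w$ within the weight bound of Lemma 3 at $p'$, subject to

$$\alpha H(A)\le\mathbf E_{S\sim\nu'}H(S)+\langle v,\mathbf 1_A-p'\rangle+\varepsilon' \tag{7}$$

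for all $A\subseteq N$ and all pairs in $\mathcal C$ with $\mathrm{OPT}\le1$. These pairs form a bounded polytope. By Lemma 3, followed by independent rounding in (U) or by Lemma 5 in (C), the optimal $\alpha$ is at least $\rho$.

The program is invariant under permutations within levels, so it has an invariant optimal solution. In such a solution, $\nu'(S)$ depends only on the level counts of $S$. The coefficient $w_{i,G,S}$ depends only on these counts, on $G$, and on the level of $i$. This leaves $n^{\mathcal O(d)}$ variables.

To find a violated constraint, it suffices to test one set $A$ for each vector of level counts. For a fixed $A$, the slack in Formula (7) is affine in $(B,P)$. It is also invariant under the permutations that preserve $A$ and the levels. Its minimum is therefore attained by a pair that depends only on $2d$ counts. Such pairs are described by $n^{\mathcal O(d)}$ variables and inequalities, so separation is a linear program of this size. The ellipsoid method [17] now solves the original program in time $n^{\mathcal O(d)}$. To sample from $\nu'$ or $|w|$, first draw the counts and then draw uniformly among the choices with those counts.

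Finally, we transfer the solution from $p'$ to $p$. Given $A$, let $A'=\{i\in A:p'_i/p_i\ge U\}$, where $U$ is uniform in $[0,1]$. Then $A'=A$ with probability at least $1-\theta$, and

$$\Pr[i\in A']-p_i'=\frac{p_i'}{p_i}\big(\mathbf 1_A(i)-p_i\big).$$

Average Formula (7) over $A'$ and rescale the objective. Multiplying each $w_{i,G,S}$ by $p_i'/p_i$ then gives a $(1-\theta)\rho$-certificate at $p$, up to an additive error $\varepsilon'\mathrm{OPT}$. The proof of Lemma 4 applies with this extra error, and the output is already a feasible set. ■

## 5 BP Maximization without Curvature

In this section we consider setting (U) with $\kappa_B=\kappa_P=\infty$. Sections 5.1 and 5.2 also take $m_B=m_P=0$, so the two terms are only assumed to be non-negative.

### 5.1 Permutation-based algorithm

**Theorem 3** Let $B$ be non-negative submodular and $P$ non-negative supermodular. Algorithm 2 makes $n+3$ queries to $H$ and returns $S$ with $\mathbf E\,H(S)\ge\frac15\max_{A\subseteq N}H(A)$.

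**Algorithm 2 Permutation-based algorithm**

**Input:** An oracle for $H$

1. Order $N$ uniformly at random and query all prefixes.
2. Set $S_+\leftarrow\{i:g_i^H>0\}$, and draw a uniformly random set $R\subseteq N$.
3. **Return** the best of $\varnothing$, $N$, $S_+$, and $R$.

Proposition 2 bounds $P$ from above by its marginals along an order. The next lemma gives a bound in the same direction for $B$. Its proof uses the interpolation from the analysis of double greedy [18].

**Lemma 6** For a uniformly random order and every $O\subseteq N$,

$$B(O)\le\mathbf E\,g^B(O)+2B(\tfrac12\mathbf 1)-B(N).$$

**Proof** Generating the order by independent uniform arrival times gives $\mathbf E\,g_i^B=\int_0^1\partial_iB(s\mathbf 1)\,ds$. For $s\in[0,\frac12]$, the point $X(s)=s\mathbf 1+(1-2s)\mathbf 1_O$ lies between $s\mathbf 1$ and $(1-s)\mathbf 1$. By submodularity,

$$\begin{aligned}
B(O)-B(\tfrac12\mathbf 1)&=\int_0^{1/2}\Big(\sum_{i\in O}\partial_iB(X(s))-\sum_{i\notin O}\partial_iB(X(s))\Big)ds\\
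&\le\sum_{i\in O}\int_0^{1/2}\partial_iB(s\mathbf 1)\,ds-\sum_{i\notin O}\int_{1/2}^1\partial_iB(s\mathbf 1)\,ds\\
&=\mathbf E\,g^B(O)-\big(B(N)-B(\tfrac12\mathbf 1)\big).
\end{aligned}$$

Rearranging proves the lemma. ■

**Proof of Theorem 3** Let $O$ be optimal. For every order, Proposition 2 gives $P(O)\le P(\varnothing)+g^P(O)$ and

$$g^H(O)\le g^H(S_+)\le B(S_+)+P(N).$$

Together with Lemma 6, this yields

$$H(O)\le\mathbf E\,B(S_+)+P(N)+P(\varnothing)+2\,\mathbf E\,B(R)\le5\,\mathbf E\,H(S).\qquad■$$

### 5.2 Separating the two oracle models

**Theorem 4** In (U), with $m_B=m_P=0$ and no curvature bounds, the thresholds of the sum model and the separate model satisfy

$$\frac15\le\rho_{\rm sum}\le\frac{47}{147}<\frac13\le\rho_{\rm sep}.$$

**Proof** The first inequality follows from Theorems 3 and 1(b).

With separate oracles, we can maximize $P$ exactly [17] and obtain half of the maximum of $B$ in expectation [18]. The better of the two sets has expected value at least $\max\{P(O),B(O)/2\}\ge H(O)/3$. Theorem 1(b) gives the last inequality.

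It remains to construct gadgets for the sum model. Take $N=\{1,2\}$ and the following variables in $[-1,1]$:

$$a=2x_1-1,\qquad a'=2y_1-1,\qquad b=1-2y_2,\qquad b'=1-2x_2.$$

Define

$$\begin{aligned}
\mathcal B&=2(1-aa')+2(1-bb')+(1+a'b')+\tfrac23(a+b),\\
\mathcal P&=\tfrac12(a-b')^2+\tfrac12(b-a')^2+\tfrac12(a'^2+b'^2).
\end{aligned}$$

The variables $a,a'$ increase with the original variables, and $b,b'$ decrease. Hence (A1) holds. Clearly $\mathcal P\ge0$. The inequalities

$$1-aa'\ge|a-a'|,\qquad 1-bb'\ge|b-b'|,\qquad 1+a'b'\ge|a'+b'|$$

and the triangle inequality give $\mathcal B\ge|a+b|+\frac23(a+b)\ge0$. So the pair is admissible.

Since $a-a'=2z_1$ and $b-b'=2z_2$, expanding the sum gives

$$\mathcal H=\frac{47}9-\frac12\Big(2x_1-2y_2-\frac23\Big)^2+4(z_1^2+z_1z_2+z_2^2). \tag{8}$$

Thus $\mathcal H\le47/9$ on the diagonal, while $\mathcal H(\mathbf 1,\mathbf 0)=\frac{47}9-\frac89+12=\frac{147}9$.

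Let $p=(1-\delta,\delta)$ for a small rational $\delta>0$. Obtain $\mathcal H_\delta$ from Eq. (8) by replacing $2x_1-2y_2$ with $2t_1-2t_2$. Then $\mathcal H_\delta$ satisfies Eq. (2) and is at most $47/9$ on the diagonal. The difference $\mathcal H_\delta-\mathcal H$ is a quadratic polynomial with coefficients $\mathcal O(\delta)$.

Let $Y=(x_1+y_1+x_2+y_2)^2\le16$. For a large enough constant $C$, the pair

$$\big(\mathcal B+\mathcal H_\delta-\mathcal H+C\delta(17-Y),\ \ \mathcal P+C\delta Y\big)$$

is admissible. Its sum is $\mathcal H_\delta+17C\delta$, so it is a gadget in the sum model. Its gap tends to $47/147$ as $\delta\to0$. ■

### 5.3 Monotone submodular term

When $B$ is monotone, the decomposition gives no advantage, and the threshold can be evaluated exactly.

**Theorem 5** In (U), with $m_B=1$ and no curvature bounds, $\rho=1/(2-m_P)$ in both oracle models.

**Proof** For the upper bound, take $|N|=1$, a rational $p\in(0,1)$, and an integer $r\ge2$. With $t=px+(1-p)y$, let

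$$\begin{aligned}
\mathcal B&=(1-m_P)\big(1-(1-t)^r\big),\\
\mathcal P&=m_P+(1-m_P)\big(p(1-x)^r+(1-p)(1-y)^r\big).
\end{aligned}$$

Condition (A1) holds, $\mathcal B$ is non-negative and monotone, and $m_P\le\mathcal P\le1$. So the pair is admissible. Both terms satisfy Eq. (2), and $h\equiv1$. Letting $r\to\infty$ and then $p\to0$ gives $\mathcal H(1,0)\to2-m_P$.

For the lower bound, fix $p\in[0,1]^N$ and order the elements by decreasing $p_i$. Let $S_U=\{i:p_i\ge U\}$, where $U$ is uniform in $[0,1]$. Then $\mathbf E\,H(S_U)=H(\varnothing)+\langle g^H,p\rangle$. Since $g^B\ge0$, Proposition 2 gives, for every $A\subseteq N$,

$$P(A)\le H(\varnothing)+g^H(A)=\mathbf E\,H(S_U)+\langle g^H,\mathbf 1_A-p\rangle.$$

We also have $H(N)\ge B(A)+m_PP(A)$. Hence

$$H(A)\le H(N)+(1-m_P)\,\mathbf E\,H(S_U)+(1-m_P)\langle g^H,\mathbf 1_A-p\rangle.$$

Dividing by $2-m_P$ gives a $\frac1{2-m_P}$-certificate of weight at most $n$ in the sum model. By Lemma 4, polynomially many queries attain $\frac1{2-m_P}-\varepsilon$ in either model. Theorem 1(b) completes the proof. ■

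## 6 Conclusion

In the three settings considered, the first-order gap is the exact value oracle threshold of $(m_B,m_P)$-monotone BP maximization. Any constant ratio attainable there with subexponentially many queries is therefore attainable, up to $\varepsilon$, with polynomially many. Without constraints, an oracle for the sum gives a constant ratio under non-negativity alone, and this ratio is strictly smaller than the one available from separate oracles.

Several questions remain open. One is the value of $\rho_{\rm sum}$ in $[1/5,47/147]$. Another is whether the threshold can be attained in polynomial time for every $k$ in (C), and in (F), where we bound only the number of queries. Our rounding also does not cover an unbounded number of groups or general matroids.
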